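\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Analytically continued subsampling:\\
Recovering the null distribution when every subsample is large}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subsampling can calibrate a test without knowledge of how its statistic is built, which suits statistics aggregated over many data splits. The subsamples are required to be a vanishing fraction of the data. Otherwise they inherit its noise and, under an alternative, its signal. The rank transform of Guo and Shah clears both from the margins of the split statistics, but not from their copula. We ask whether the subsamples have to be small at all. Under a condition on overlapping subsamples, they do not. For every $b<1$, a signed average over subsamples that each contain at least a fraction $b$ of the data recovers the null distribution, under the null and under all contiguous alternatives. If the condition holds with error $\eta$, the estimation error is of order $\eta^{\theta(b)}$, where
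\[ \theta(b)=1-\tfrac{4}{\pi}\arctan b^{1/4}. \]
No method based on these subsampling distributions has a better exponent, even if the margins are known exactly. We verify the condition for functions of sample averages, and for arbitrary measurable hunting rules applied to Gaussian means in any dimension.
\end{abstract}

\section{Introduction}
A test that uses one part of the data to choose a statistic and the other part to evaluate it is easy to calibrate \citep{cox1975}. Its outcome, however, depends on the split. Aggregating the statistics $T_n^{(1)},\dots,T_n^{(L)}$ from several splits into a single $S_n$ reduces this dependence, but the null distribution of $S_n$ involves their unknown copula.

\citet{guo2025} estimate that copula by recomputing the statistics on subsamples of size $m$. They then use ranks to impose the known null margins. The rank step gives the right margins whatever the value of $m$. It is for the sake of the copula that they need $m/n\to0$, as the simplest case shows.

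\begin{example}[Testing a normal mean]\label{ex:mean}
Let $X_i\sim\N(h/\sqrt n,1)$, let $T_n^{(l)}$ be the standardised sum over a random half of the data, and let $S_n$ be the average. The $T_n^{(l)}$ are asymptotically normal with correlation $1/2$. Now take $m=bn$. Given the data, the subsampled statistics behave for large $n$ like
\begin{equation}\label{eq:toy}
\big(\sqrt b\,Z+\sqrt{1-b}\,N_0+N_l\big)/\sqrt2,\qquad l=1,\dots,L,
\end{equation}
where $Z=\sqrt n\bar X$ and the $N_l$ are independent standard normals. Ranking removes the shift $\sqrt b\,Z$ but leaves the wrong correlation $(1-b)/(2-b)$. For large $L$, the nominal $5\%$ test has limiting size about $9\%$ at $b=0.5$ and $24\%$ at $b=0.9$.
\end{example}

When the split statistics are nonlinear, the shift can enter the copula as well. The copula then carries both the sampling noise and the signal that the test is meant to detect. Small subsamples dilute these effects, but only at the rate $\sqrt{m/n}$, and they force us to run the procedure on far less data than it was designed for.

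This raises a basic question. \emph{If we only see how the statistics vary over subsamples containing at least half of the data, or at least $99\%$ of it, can we still learn their null distribution?} Expression \eqref{eq:toy} suggests how this might be possible. Its law is analytic in $\sqrt b$ and equals the null law at $b=0$, whatever the value of $Z$. We show that this analytic continuation can be carried out for a wide class of statistics without knowing their form, and we determine its cost.

\subsection{Existing proposals and related literature}
The general theory of subsampling \citep{politis1994} assumes $m/n\to0$ and allows a random error of order $\sqrt{m/n}$. Under local alternatives there is also a bias of that order. \citet{berg2010} reduce it by centring. \citet[Theorem 4]{guo2025} show that a two-sample variant of their method removes it to first order, provided that the subsample copula is already within $o(\sqrt{m/n})$ of a null copula. The random error in that theorem remains of order $\sqrt{m/n}$.

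Other recent work on multiple splitting gives merging rules for exchangeable p-values \citep{gasparin2025}, controls the randomness left after aggregation \citep{ritzwoller2023}, or derives limit laws for particular classes of statistics \citep{fava2025,he2026}.

With $m$ proportional to $n$, resampling distributions typically have random limits \citep{lahiri2001}. The known remedies use the structure of the statistic. One can centre at the full-sample estimate and apply a finite population correction, either to an asymptotically linear estimator \citep{wu1990} or to the empirical process \citep{praestgaard1993}. One can also derive the limit law of the subsampling p-value and calibrate against it \citep{shao2013}. We know of no earlier consistent method at a fixed ratio that treats the statistic as a black box.

The closest methods combine several resample sizes. \citet{bickel1988}, \citet{bickel1997}, \citet{bertail1997} and \citet{bickel2002} extrapolate from small resamples to correct terms of an asymptotic expansion. The multiscale bootstrap of \citet{shimodaira2004} uses sizes comparable to $n$, as we do, to correct the bootstrap probability of a region for the curvature of its boundary. Our continuation runs from large subsamples towards $m/n=0$, and what it cancels is the dependence on the observed data.

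The complex analysis that we use is classical. Our weights are an instance of the formula of \citet{carleman1926}, and $\theta(b)$ is the harmonic measure in the two-constants theorem; see \citet{trefethen2020}. Arguments of this kind have been used for population recovery by \citet{moitra2013} and \citet{polyanskiy2017}. The new step is to show that subsampling reduces to such a continuation problem, for both the upper and the lower bound.

\subsection{Main contributions and organisation of the paper}
Section~\ref{sec:method} gives an explicit estimator that uses only subsamples of size at least $bn$. Section~\ref{sec:theory} contains three main results.
\begin{enumerate}[(i)]
\item The estimator has error of order $\eta^{\theta(b)}$, where $\eta$ measures the failure of a scaling property of overlapping subsamples (Theorem~\ref{thm:upper}). The bound holds in finite samples and does not depend on $L$, the aggregation function or the dimension.
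\item The resulting test agrees asymptotically with the oracle test, under the null and under every contiguous alternative (Theorem~\ref{thm:test}).
\item The exponent $\theta(b)$ is optimal for every $b$ (Theorem~\ref{thm:lower}). Among ratios $b=(\log n)^{-\gamma}$, a polynomially small $\eta$ can be matched without loss exactly when $\gamma\ge4$.
\end{enumerate}
Section~\ref{sec:app} verifies the scaling property for two families of multiple-split tests, and Section~\ref{sec:disc} discusses limitations. Proofs are in the appendix.

\section{Method}\label{sec:method}
\subsection{Setup}
Let $X=(X_1,\dots,X_n)$ be iid from $P$. For each $k\le n$, let $S_k=S_k(X_1,\dots,X_k;\Omega)$ be a real statistic with distribution function $G_k$. The external randomness $\Omega$ is drawn afresh at every evaluation. Both $P$ and the statistics may depend on $n$. The leading case is $S_k=S(T_k^{(1)},\dots,T_k^{(L)})$, with exchangeable $T_k^{(l)}$ and an aggregation function $S$.

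When $S_n$ has null limit $G$, the \emph{oracle test} rejects if $S_n>c$, where $G(c)=1-\alpha$. We suppose that a bounded interval $[c_-,c_+]$ containing $c$ is known. If the $T_n^{(l)}$ have a known continuous null limit $F_0$ and $S$ lies between their minimum and maximum, a union bound gives the endpoints $F_0^{-1}((1-\alpha)/L)$ and $F_0^{-1}(1-\alpha/L)$. We make no other use of the margins.

\subsection{Analytically continued subsampling}
\paragraph{Notation}
Fix $b\in(0,1)$ and write $\theta=\theta(b)\in(0,1)$. For $s\in[\sqrt b,1]$, let $k_s=\lceil s^2n\rceil$. Let $S_s^*$ be the statistic computed on $k_s$ observations drawn from $X$ without replacement, in random order. The ordinary subsampling distribution at this size is $\hat G_s(x)=\pr(S_s^*\le x\mid X)$.

\paragraph{Sizes and weights}
We draw the subsample size at random and attach an oscillating weight to it. Let $V$ have density
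\begin{equation}\label{eq:V}
\frac{\sin\pi\theta}{2\theta(\cosh\pi v+\cos\pi\theta)},\qquad v\in\R.
\end{equation}
For a frequency $\Lambda>0$, define
\begin{equation}\label{eq:sM}
s(v)=\frac{\sqrt b+\tanh^2(\pi v/4)}{1+\sqrt b\,\tanh^2(\pi v/4)}\in[\sqrt b,1),
\qquad M=\frac{\theta\sinh\Lambda}{\sinh\theta\Lambda}.
\end{equation}
The procedure is given in Algorithm~\ref{alg}. Its estimate $\check G$ need not be monotone, so the critical value is defined by an integral.

\begin{algorithm}[htb]
\caption{Multiple-split test from large subsamples}\label{alg}
\textbf{Input}: data $X$, statistics $(S_k)$, level $\alpha$, interval $[c_-,c_+]$, and $b$, $\Lambda$, $B$.
\begin{algorithmic}[1]
\For{$i=1,\dots,B$}
\State Draw $V_i$ from \eqref{eq:V}.
\State Compute the statistic $S^{[i]}$ on a fresh subsample of size $\lceil s(V_i)^2n\rceil$.
\EndFor
\State $\check G(x)\gets (M/B)\sum_{i=1}^B\cos(\Lambda V_i)\,\I\{S^{[i]}\le x\}$.
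\State $\check c\gets c_-+\int_{c_-}^{c_+}\I\{\check G(x)<1-\alpha\}\,dx$.
\State Reject if $S_n>\check c$.
\end{algorithmic}
\end{algorithm}

Although $s(V)$ never falls below $\sqrt b$, the weights act on every power of $s$ almost like evaluation at $s=0$.

\begin{lemma}\label{lem:weights}
We have $M\,\E\cos\Lambda V=1$ and
\[ \sup_{j\ge1}\big|M\,\E\{s(V)^j\cos\Lambda V\}\big|\le\frac1{\sinh\theta\Lambda}. \]
Moreover, $M\le e^{(1-\theta)\Lambda}$ and $\E[\{1-s(V)\}^{-1}]\le1/\theta$.
\end{lemma}

\section{Theory}\label{sec:theory}
\subsection{Behaviour under the null}
Sample means over two independently drawn subsamples, of sizes $s^2n$ and $s'^2n$, have correlation $\rho=ss'$. The same correlation arises between two samples of full size that share a fraction $\rho$ of their observations. Our assumption says that the statistic treats these two situations alike.

Let $X^\rho$ be obtained from $X$ by keeping each observation independently with probability $\rho$, and otherwise replacing it with a new draw from $P$. Let $S_n^\rho$ be the statistic computed on $X^\rho$, and put
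\[ \psi_x(\rho)=\cov\big(\I\{S_n\le x\},\I\{S_n^\rho\le x\}\big). \]
The sample $X^\rho$ appears only in the analysis. Below, $S_s^*$ and $S_{s'}^{**}$ come from two subsamples drawn independently given $X$.

\begin{assumption}[Overlap scaling with error $\eta$]\label{ass}
For all $x\in\R$ and $s,s'\in[\sqrt b,1)$, with $\rho=ss'$,
\[ |G_{k_s}(x)-G_n(x)|\le\eta,\qquad
\Big|\cov\big(\I\{S_s^*\le x\},\I\{S_{s'}^{**}\le x\}\big)-\psi_x(\rho)\Big|\le\frac{\eta^2}{1-\rho}. \]
\end{assumption}

The first inequality is the usual stability requirement, imposed only on sizes between $bn$ and $n$. The second concerns the unconditional law of a pair of statistics, so it can be checked with an ordinary central limit theorem. No expansion of $G_k$ is assumed.

\begin{theorem}[Recovery from large subsamples]\label{thm:upper}
Under Assumption~\ref{ass}, for every $x$,
\[ \E\{\check G(x)-G_n(x)\}^2\le e^{2(1-\theta)\Lambda}\Big(\eta^2+\frac{\eta^2}\theta+\frac1B\Big)+\frac1{4\sinh^2\theta\Lambda}. \]
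In particular, if $\eta^\theta\le1/2$, $\Lambda=\log(1/\eta)$ and $B\ge\eta^{-2}$, then
\[ \sup_x\E\{\check G(x)-G_n(x)\}^2\le5\eta^{2\theta}/\theta. \]
\end{theorem}

Thus $\eta\to0$ gives consistency at every fixed $b<1$. To read off rates, suppose that $\eta=n^{-\beta}$ with $0<\beta<1/2$, and take $B\ge n$.
\begin{itemize}
\item For fixed $b$, the error is $O(n^{-\beta\theta(b)})$. For instance, $\theta(1/9)=1/3$ and $\theta(1/2)\approx0.11$. If $\beta$ is unknown, $\Lambda=\sqrt{\log n}$ still gives consistency.
\item For $b=1/\log n$, the ratio used by \citet{guo2025}, the error is $n^{-\beta+o(1)}$. The random error in their analysis is of order $(\log n)^{-1/2}$.
\item For $b\le(\log n)^{-4}$ and $\Lambda=\log n$, we have $(1-\theta)\Lambda\le4/\pi$. The weights are bounded by $e^{4/\pi}<3.6$, and the error is $O(\eta)$ without knowledge of $\beta$.
\end{itemize}

In the last regime, the method stays consistent if the overlap condition fails.

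\begin{proposition}\label{prop:safe}
Let $P$ and $(S_k)$ be fixed, and suppose only that $S_k\to_dG$ with $G$ continuous. If $\Lambda\to\infty$, $b\le\Lambda^{-4}$, $bn\to\infty$ and $B\to\infty$, then $\sup_x\E\{\check G(x)-G(x)\}^2\to0$.
\end{proposition}

For fixed $b$, some condition beyond stability is unavoidable.

\begin{example}\label{ex:min}
Let the $X_i$ be exponential with rate $1$ or $2$, and let $S_k=\min(k\min_{i\le k}X_i,1)+\Omega$ with $\Omega$ uniform. Then $G_k$ is continuous, does not depend on $k$, and differs between the two rates. Under either rate, all observations exceed $1/(bn)$ with probability at least $e^{-2/b}$. On that event, every subsample of size at least $bn$ returns $1+\Omega$. Hence no function of the subsampling distributions is consistent under both rates.
\end{example}

\subsection{Power}
An estimator that is consistent under the null cannot respond to a contiguous signal. Removing the noise therefore removes the signal too, from the copula as well as the margins.

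\begin{theorem}[Equivalence with the oracle]\label{thm:test}
Suppose that $S_n\to_dG$ under null distributions $P_{0,n}$, with $G$ continuous. Suppose that $|G(x)-G(c)|\ge g|x-c|$ on $[c_-,c_+]$ for some $g>0$. Let $\varepsilon_n^2=\sup_x\E\{\check G(x)-G(x)\}^2$, computed under $P_{0,n}$.
\begin{enumerate}[(i)]
\item Under $P_{0,n}$, we have $\E|\check c-c|\le4\varepsilon_n/g$.
\item Let $P_n^n$ be contiguous to $P_{0,n}^n$. Under $P_n$, we have $\check c-c=O_p(\varepsilon_n)$. If $\varepsilon_n\to0$, then Algorithm~\ref{alg} and the oracle test agree with probability tending to one.
\end{enumerate}
\end{theorem}

With the tuning in Theorem~\ref{thm:upper}, we have $\varepsilon_n\le(5/\theta)^{1/2}\eta^\theta+\|G_n-G\|_\infty$. For fixed $b$ and $\eta\to0$, the test therefore has limiting size $\alpha$ and the local power of the oracle. Assumption~\ref{ass} is needed only under the null, and the same data serve for testing and for calibration.

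\subsection{Optimality}
One might hope that known margins, or a nonlinear use of the subsamples, would improve the exponent. To rule this out, we consider a setting that is generous to the analyst.

Let the $X_i$ be uniform on $(0,1)$. Let $\mathcal C_n(b,\eta)$ consist of all families $(T_k^{(1)},T_k^{(2)})_{bn\le k\le n}$ of exchangeable pairs, with exactly uniform margins, for which $S_k=\max(T_k^{(1)},T_k^{(2)})$ satisfies Assumption~\ref{ass}. Let $\hat J_k$ be the joint law of the pair on a random subsample of size $k$, given $X$. A \emph{subsampling estimator} is any function, possibly randomised, of $X$ and $(\hat J_k)_{bn\le k\le n}$. This includes ordinary and rank-transformed subsampling with any number of independently drawn subsamples, and with sizes in $[bn,n]$ chosen from the data.

\begin{theorem}[The exponent is optimal]\label{thm:lower}
Fix $\beta\in(0,1/2)$, $\gamma\in(0,4)$ and $x\in(0,1)$, and let $\eta=n^{-\beta}$. There is $c_0>0$ such that, for all large $n$, all $b\in[(\log n)^{-\gamma},1)$ and every subsampling estimator $\tilde G$,
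\[ \sup_{\mathcal C_n(b,\eta)}\pr\Big(|\tilde G-G_n(x)|\ge\frac{c_0\,\eta^{\theta(b)}}{\log^7n}\Big)\ge\frac13. \]
\end{theorem}

For fixed $b$, the minimax error is thus $n^{-\beta\theta(b)}$ up to logarithmic factors. Since $1-\theta(b)\ge b^{1/4}$, the lower bound at $b=(\log n)^{-\gamma}$ is at least
\[ c_0\,\eta\,\exp\{\beta(\log n)^{1-\gamma/4}\}/\log^7n. \]
Together with Theorem~\ref{thm:upper}, this shows that error $O(\eta)$ is attainable if and only if $\gamma\ge4$.

\section{Applications}\label{sec:app}
In this section $S_k$ is built from $L$ independent, uniformly random splits of its $k$ observations. The two parts have sizes $\lfloor qk\rfloor$ and $k-\lfloor qk\rfloor$ for a fixed $q\in(0,1)$, and we assume $qbn\ge1$.

\subsection{Arbitrary hunting rules in any dimension}
Let $X_i\sim\N(\mu,\Sigma)$ in $\R^d$, and consider testing $\mu=0$. For a split into parts $A$ and $A^c$, the two part means are determined by
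\[ Z=\sqrt k\,\bar X,\qquad W=\sqrt{|A||A^c|/k}\;(\bar X_A-\bar X_{A^c}). \]
Let the split statistic be $\Psi(Z,W)$, where $\Psi$ is any measurable function that does not depend on $k$. For example, $\Psi$ may select a coordinate or a sparse direction from one part mean and project the other on it.

\begin{proposition}\label{prop:gauss}
Let $S$ be any order statistic of the $L$ split statistics, such as their maximum. Under $\mu=0$, Assumption~\ref{ass} holds with $\eta=C(bn)^{-1/4}$, where $C$ depends only on $L$.
\end{proposition}

For fixed $b$, Algorithm~\ref{alg} therefore estimates the exact null distribution at rate $n^{-\theta(b)/4}$, uniformly over $d$, $\Sigma$ and $\Psi$. An analyst who knew that the null is symmetric about zero could flip signs instead \citep{kim2024}. The algorithm is not told what the null hypothesis is.

\subsection{Functions of sample averages}
Now fix $P$ and $(S_k)$. Let $\varphi$ be a map into $\R^d$ with $\E\varphi(X_1)=0$ and $\E|\varphi(X_1)|^3<\infty$. Let $\mathbf Z_k$ collect the sums $k^{-1/2}\sum_{i\in A}\varphi(X_i)$ over the $2L$ parts $A$.

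\begin{proposition}\label{prop:smooth}
Suppose that $S_k\to_dG$, where $G$ is continuous with modulus of continuity $\omega$. For a Lipschitz function $\Psi$, put
\[ \Delta=\sup_{k\ge bn}\E\min\{1,|S_k-\Psi(\mathbf Z_k)|\}+\mathrm{Lip}(\Psi)\,(bn)^{-1/6}. \]
Then Assumption~\ref{ass} holds with $\eta^2=C\{\sqrt\Delta+\omega(\sqrt\Delta)\}$, where $C$ depends only on $L$, $q$ and the law of $\varphi(X_1)$.
\end{proposition}

\begin{example}\label{ex:KR}
The running example of \citet{guo2025}, taken from \citet{kim2024}, averages the statistics
\[ T=\sqrt{\lfloor qk\rfloor}\;\hat\mu_1^\top\hat\mu_2\big/\big(\hat\mu_1^\top\hat\Sigma_2\hat\mu_1\big)^{1/2}. \]
Here $\hat\mu_1,\hat\mu_2$ are the part means, $\hat\Sigma_2$ is the sample covariance of the second part, of size $\lfloor qk\rfloor$, and $T=0$ if the denominator vanishes. The limit of the average is not normal. Suppose that the data have mean zero, a nonsingular covariance $\Sigma$ and finite fourth moments. Appendix~\ref{app:app} shows that $\eta=O((bn)^{-\beta})$ for some $\beta>0$, and that $G$ satisfies the conditions of Theorem~\ref{thm:test}. With $\Lambda=\sqrt{\log n}$ and $B=n$, subsamples containing at least $99\%$ of the data thus yield a test with the limiting size and local power of the oracle.
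\end{example}

\section{Discussion}\label{sec:disc}
For statistics that satisfy overlap scaling, the condition $m/n\to0$ affects only the rate at which the null distribution can be learned, and $\theta(b)$ describes that rate.

Three limitations remain. First, for $b$ near one the exponent is tiny and the weights are large, so the result is one of principle. The regime with bounded weights is the natural one for practice, and we have not studied it numerically. Secondly, we do not expect Assumption~\ref{ass} to hold for statistics driven by a shrinking part of the sample space, such as the dip statistic. For these we offer only Proposition~\ref{prop:safe}. Thirdly, Theorem~\ref{thm:lower} leaves a logarithmic gap. It also does not cover methods that choose which observations enter a subsample, or that record which ones did.

\appendix
\section{Proofs of the upper bounds}
\begin{proof}[Proof of Lemma~\ref{lem:weights}]
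We use the Poisson formula for the strip $0\le\re w\le1$ \citep{widder1961}. If $H$ is bounded and continuous on the strip and holomorphic inside it, then
\begin{equation}\label{eq:poisson}
H(\theta)=\theta\,\E H(1+iV)+(1-\theta)\,\E H(iV_0),
\end{equation}
where $V$ has density \eqref{eq:V} and $V_0$ has density $\sin\pi\theta/\{2(1-\theta)(\cosh\pi v-\cos\pi\theta)\}$. Both are symmetric. Define
\[ t(w)=\tan\frac{\pi(1-w)}4,\qquad \chi(w)=\frac{\sqrt b-t(w)^2}{1-\sqrt b\,t(w)^2}. \]
Since $|\tan\zeta|\le1$ for $|\re\zeta|\le\pi/4$, the function $\chi$ is holomorphic on the strip with $|\chi|\le1$. The definition of $\theta$ gives $t(\theta)=b^{1/4}$, so $\chi(\theta)=0$. Also $t(1+iv)^2=-\tanh^2(\pi v/4)$, so $\chi(1+iv)=s(v)$.

Take $H(w)=\chi(w)^j\sinh\Lambda w$. We have
\[ \sinh\Lambda(1+iv)=\sinh\Lambda\cos\Lambda v+i\cosh\Lambda\sin\Lambda v. \]
As $s$ is even, \eqref{eq:poisson} becomes
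\[ \I\{j=0\}\sinh\theta\Lambda=\theta\sinh\Lambda\;\E\{s(V)^j\cos\Lambda V\}+i(1-\theta)\,\E\{\chi(iV_0)^j\sin\Lambda V_0\}. \]
The last term vanishes for $j=0$ and has modulus at most one for $j\ge1$. Dividing by $\sinh\theta\Lambda$ proves the first two claims.

By concavity, $1-e^{-2\theta\Lambda}\ge\theta(1-e^{-2\Lambda})$, which gives the bound on $M$. Finally, for $r\in(0,1)$ the function $H=1/(1-r\chi)$ has positive real part. So \eqref{eq:poisson} gives $1\ge\theta\,\E[\{1-rs(V)\}^{-1}]$, and we let $r\uparrow1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $x$ and let $f(X)=\pr(S_n\le x\mid X)$. Write $f=\sum_{A\subseteq\{1,\dots,n\}}f_A$ for its Hoeffding decomposition. The terms are orthogonal and $\E\{f_A(X^\rho)\mid X\}=\rho^{|A|}f_A(X)$ \citep[Chapter 8]{odonnell2014}. Hence
\[ \psi_x(\rho)=\sum_{j\ge1}w_j\rho^j,\qquad w_j=\sum_{|A|=j}\E f_A^2\ge0,\qquad\sum_{j\ge1}w_j=\var f\le\tfrac14. \]

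Let $\bar G=\E\{\check G(x)\mid X\}=M\,\E_V\{\hat G_{s(V)}(x)\cos\Lambda V\}$. The mean squared error equals
\[ \E\var\{\check G(x)\mid X\}+\{\E\bar G-G_n(x)\}^2+\var\bar G. \]
The first term is at most $M^2/B$. Since $\E\hat G_s=G_{k_s}$ and $M\,\E\cos\Lambda V=1$, the second is at most $M^2\eta^2$.

For the third, conditional independence shows that $\cov\{\hat G_s(x),\hat G_{s'}(x)\}$ is the covariance in Assumption~\ref{ass}. With $V'$ an independent copy of $V$,
\begin{align*}
\var\bar G&\le M^2\,\E\big\{\psi_x(s(V)s(V'))\cos\Lambda V\cos\Lambda V'\big\}+M^2\eta^2\,\E\frac1{1-s(V)s(V')}\\
&\le\sum_{j\ge1}w_j\big[M\,\E\{s(V)^j\cos\Lambda V\}\big]^2+\frac{M^2\eta^2}\theta
\le\frac1{4\sinh^2\theta\Lambda}+\frac{M^2\eta^2}\theta,
\end{align*}
by Lemma~\ref{lem:weights}. The bound on $M$ completes the first claim. With the stated tuning,
\[ (2\sinh\theta\Lambda)^{-1}=\eta^\theta/(1-\eta^{2\theta})\le4\eta^\theta/3. \]
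The total is then at most $(2+1/\theta+16/9)\eta^{2\theta}\le5\eta^{2\theta}/\theta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:safe}]
Here $M\le e^{4/\pi}$. The variable $\hat G_s(x)$ is a U-statistic of order $k_s$ with kernel in $[0,1]$, so its variance is at most $k_s/n$ \citep{hoeffding1948}. By Minkowski's inequality,
\[ \big[\E\{\check G(x)-G(x)\}^2\big]^{1/2}\le M\Big\{B^{-1/2}+\sup_{k\ge bn}\|G_k-G\|_\infty+\E s(V)+n^{-1/2}\Big\}. \]
The supremum tends to zero by P\'olya's theorem. By Lemma~\ref{lem:weights}, $V$ has characteristic function $u\mapsto\sinh(\theta u)/(\theta\sinh u)$, which tends to one as $b\to0$. Thus $V\to_p0$ and $\E s(V)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
We have $\check c-c=\int_{c_-}^{c_+}[\I\{\check G(x)<1-\alpha\}-\I\{x<c\}]\,dx$. Where the integrand is nonzero, $|\check G(x)-G(x)|\ge g|x-c|$. By Chebyshev's inequality,
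\[ \E|\check c-c|\le\int_\R\min\{1,\varepsilon_n^2/(gu)^2\}\,du=4\varepsilon_n/g. \]
The tests disagree only if $|S_n-c|\le|\check c-c|$. If $\varepsilon_n\to0$, this event has vanishing null probability, because $G$ is continuous. The auxiliary randomness has the same law under $P_n$ and $P_{0,n}$. Contiguity therefore transfers both this statement and the tightness of $(\check c-c)/\varepsilon_n$.
\end{proof}

\section{Proof of the lower bound}
We first construct a polynomial that is small on $[\sqrt b,1]$ but much larger at zero. It lets us disguise a change in the null copula as sampling noise.

\begin{lemma}\label{lem:poly}
For $\Lambda\ge2$ and $R=\lceil2\Lambda^2\rceil$, there is a real polynomial $F(s)=\sum_{j=0}^Ra_js^j$ with
\[ \max_j|a_j|\le1,\qquad a_0\ge e^{-\theta\Lambda}/8,\qquad\sup_{\sqrt b\le s\le1}|F(s)|\le3e^{-\Lambda}. \]
\end{lemma}
\begin{proof}
On the open unit disc, $|\re\arctan\zeta|<\pi/4$. The function
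\[ \zeta\mapsto\cosh\{(4\Lambda/\pi)\arctan\zeta\}/\cosh\Lambda \]
is therefore holomorphic and bounded by one there. It is even, so it equals $h(\zeta^2)$ for a holomorphic $h$ with real coefficients and $|h|\le1$. For imaginary $\zeta$, $\arctan\zeta$ is imaginary. Hence $|h|\le1/\cosh\Lambda\le2e^{-\Lambda}$ on $(-1,0]$.

Put $r=1-1/\Lambda$, $a=r\sqrt b$ and
\[ F_1(s)=h\Big(\frac{a-rs}{1-ars}\Big). \]
This is holomorphic and bounded by one for $|s|<1/r$, so its Taylor coefficients satisfy $|a_j|\le r^j$. On $[\sqrt b,1]$ the argument of $h$ lies in $(-1,0]$, so $|F_1|\le2e^{-\Lambda}$. Since $\sqrt a\ge b^{1/4}-1/\Lambda$,
\[ a_0=h(a)\ge\tfrac12\exp\{(4\Lambda/\pi)\arctan\sqrt a-\Lambda\}\ge\tfrac12e^{-4/\pi}e^{-\theta\Lambda}\ge e^{-\theta\Lambda}/8. \]
Truncating at degree $R$ changes $F_1$ on $[0,1]$ by at most $\sum_{j>R}r^j\le\Lambda e^{-2\Lambda}\le e^{-\Lambda}$.
\end{proof}

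\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:poly} with $\Lambda=\log(1/\eta)$. Set
\[ \sigma=\frac1{R\log n},\qquad\kappa=\frac\sigma{50R^2}\asymp\frac1{\log^7n}. \]
Throughout, $n$ is large, $1\le j\le R$ and $bn\le k\le n$.

\emph{Step 1: statistics of pure order $j$.}
Let $\epsilon_{i1},\epsilon_{i2},\ldots\in\{-1,1\}$ be the independent signs given by the binary digits of $X_i$. Define
\[ U_{j,k}=D^{-1/2}\binom kj^{-1/2}\sum_{t=1}^D\ \sum_{A\subseteq\{1,\dots,k\},\,|A|=j}\ \prod_{i\in A}\epsilon_{it}. \]
For each $k$, these variables are centred and orthonormal. Let $\bar U_{j,k}=U_{j,k}\I\{|U_{j,k}|\le\frac12\log n\}$. As $D\to\infty$ with $n$ fixed, each $U_{j,k}$ converges in law to $\N(0,1)$, while its second moment stays equal to one. We may thus fix $D$ so large that, for all $j$ and $k$,
\begin{equation}\label{eq:D}
\|U_{j,k}-\bar U_{j,k}\|_2\le n^{-4},\qquad\pr\{|U_{j,n}|<1/(10R)\}\le1/(10R).
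\end{equation}

A given set of $j$ indices lies in a random subsample $I$ of size $k$ with probability $\binom kj/\binom nj$. Therefore
\begin{equation}\label{eq:proj}
\E\{U_{j,k}(X_I)\mid X\}=r_j(k)\,U_{j,n},\qquad r_j(k)=\Big\{\binom kj\Big/\binom nj\Big\}^{1/2}.
\end{equation}
We have $(1-j^2/k)(k/n)^{j/2}\le r_j(k)\le(k/n)^{j/2}$ and $0\le\sqrt{k_s/n}-s\le1/(bn)$. It follows that
\begin{equation}\label{eq:r}
|r_j(k_s)-s^j|\le2R^2/(bn),\qquad s\in[\sqrt b,1].
\end{equation}
Put $d_k=-\kappa\sum_{j=1}^Ra_jr_j(k)$. By \eqref{eq:r}, $d_{k_s}$ is within $2\kappa R^3/(bn)$ of $\kappa\{a_0-F(s)\}$. Hence $|d_k-\kappa a_0|\le4\kappa\eta$ for all $k$.

\emph{Step 2: members of the class.}
For parameters $\tau\in\{0,1\}$, $\xi_j\in[-\sigma,\sigma]$ and $\zeta_k\in[-1/n,1/n]$, let
\[ \vartheta_k=\tau d_k+\zeta_k+\sum_{j=1}^R\xi_j\bar U_{j,k}. \]
Then $|\vartheta_k|\le1$. Given the observations, draw $(T_k^{(1)},T_k^{(2)})$ from the Farlie--Gumbel--Morgenstern copula $uv\{1+\vartheta_k(1-u)(1-v)\}$. The pair is exchangeable with uniform margins. Its maximum has conditional distribution function $y^2+\vartheta_ky^2(1-y)^2$ on $[0,1]$. By Step 1,
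\begin{equation}\label{eq:mean}
|\E\vartheta_k-\tau\kappa a_0|\le4\kappa\eta+2/n,
\end{equation}
which gives the first inequality of Assumption~\ref{ass}.

For the second, both covariances at $y$ carry the factor $y^4(1-y)^4\le1$. Apart from this factor and an error $O(n^{-4})$ from \eqref{eq:D}, they equal
\[ \sum_j\xi_j^2\,r_j(k_s)r_j(k_{s'})\qquad\text{and}\qquad\sum_j\xi_j^2(ss')^j. \]
By \eqref{eq:r}, the difference is $O(R^2/(bn))=o(\eta^2)$. So every choice of the parameters gives a member of $\mathcal C_n(b,\eta)$.

Next, $a_0/\eta\ge\exp(\Lambda b^{1/4})/8\to\infty$ because $\gamma<4$, and $n\kappa\eta\to\infty$. By \eqref{eq:mean}, every value of $G_n(x)$ with $\tau=1$ exceeds every value with $\tau=0$ by at least
\begin{equation}\label{eq:sep}
x^2(1-x)^2\kappa a_0/2\ge x^2(1-x)^2\kappa\eta^\theta/16.
\end{equation}

\emph{Step 3: the value of $\tau$ is hidden.}
Give the $\xi_j$ and $\zeta_k$ independent uniform priors on their ranges. The copula is affine in its parameter. Thus $\hat J_k$ is the copula of the same family with parameter $Y_k$, the average of $\vartheta_k(X_I)$ over all subsamples $I$ of size $k$. By \eqref{eq:D} and \eqref{eq:proj}, $Y_k=Y_k^0+e_k$, where
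\[ Y_k^0=\zeta_k+\sum_{j=1}^Rr_j(k)\,(\xi_jU_{j,n}-\tau\kappa a_j) \]
and $e_k$ is a function of $(X,\xi)$ with $\E|e_k|\le n^{-4}$.

Shifting a uniform law on $[-u,u]$ by $v$ changes it by at most $|v|/(2u)$ in total variation. Apply this to the $\zeta_k$, conditionally on $(X,\xi)$. For each $\tau$, the laws of $(X,Y)$ and $(X,Y^0)$ are then within $n^{-2}$.

Now condition on $X$. By \eqref{eq:D}, with probability at least $0.9$ we have $|U_{j,n}|\ge1/(10R)$ for all $j$. On that event, changing $\tau$ from $0$ to $1$ has the same effect on $Y^0$ as shifting each $\xi_j$ by $-\kappa a_j/U_{j,n}$. This costs at most $R\cdot10R\kappa/(2\sigma)=0.1$ in total variation.

The laws of $(X,Y)$ under $\tau=0$ and $\tau=1$ are therefore within $0.2+2n^{-2}<1/3$. Every test between them has average error probability greater than $1/3$. Thresholding $\tilde G$ gives a test that is correct whenever $|\tilde G-G_n(x)|$ is less than half of the right side of \eqref{eq:sep}. The theorem follows.
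\end{proof}

\section{Checking the assumption}\label{app:app}
In this appendix, ``either pair'' means $(S_s^*,S_{s'}^{**})$ or $(S_n,S_n^\rho)$, with $\rho=ss'$. The ``index sets'' are the subsamples, the splits and the set of observations kept in $X^\rho$.

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Let $N,N'\sim\N(0,\Sigma)$ be jointly Gaussian with cross-covariance $t\Sigma$. For square-integrable $f$, the Hermite expansion gives $\E\{f(N')\mid N\}=\sum_jt^jf_j(N)$, where $f=\sum_{j\ge0}f_j$ is an orthogonal sum \citep[Chapter 11]{odonnell2014}. In particular,
\begin{equation}\label{eq:geb}
\|\E\{f(N')\mid N\}-\E f(N')\|_2\le|t|\,\|f(N')\|_2.
\end{equation}
Fix $x$. Let $K(z)$ be the probability that $S\le x$ when $T^{(l)}=\Psi(z,N_l)$ with $N_l$ iid $\N(0,\Sigma)$. Then $h(t)=\E K(N)K(N')$ is a power series whose coefficients are nonnegative and sum to at most one. So $0\le h'(t)\le1/(1-t)$ on $[0,1)$.

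Take either pair and condition on the index sets. The pair is a function of vectors $Z,Z',W_1,\dots,W_{2L}$. Each is a linear combination of iid $\N(0,\Sigma)$ observations with a unit coefficient vector. Compare the Gram matrix of these coefficient vectors with the \emph{ideal} one, which has entry $\rho$ for $(Z,Z')$ and zero elsewhere off the diagonal. Let $\delta$ be the largest absolute entrywise difference.

Over the index sets, the $(Z,Z')$ entry has mean $\rho+O(1/(bn))$ and variance at most $1/n$. The coefficient vector $u$ of a random split of $k$ observations satisfies
\[ \E uu^\top=(I-\mathbf1\mathbf1^\top/k)/(k-1). \]
So every other off-diagonal entry has second moment at most $1/(k-1)$. Hence $\E\delta\le C(bn)^{-1/2}$.

We claim that, given the index sets,
\begin{equation}\label{eq:claim}
|\pr(\text{both statistics}\le x)-h(\rho)|\le C\delta/(1-\rho).
\end{equation}
We may assume $\delta\le(1-\rho)/(4L+4)$, since the claim is otherwise trivial. The Gram matrix then has smallest eigenvalue at least $(1-\rho)/2$. Project the coefficient vector of $W_1$ on the span of the others. The projection has length $t\le C\delta/\sqrt{1-\rho}$, and it is orthogonal to the vector of the sum $Z$ from the same sample. Thus
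\[ W_1=tN+\sqrt{1-t^2}\,N'', \]
where $N$ is a function of the other vectors and is independent of $Z$, while $N''$ is independent of all the other vectors. (If $t=0$, the first term is absent.)

Since $S$ is an order statistic, the indicator in \eqref{eq:claim} is affine in $\I\{\Psi(Z,W_1)\le x\}$, with coefficients in $[0,1]$ determined by the other vectors. Apply \eqref{eq:geb} given $Z$. It shows that replacing $W_1$ by an independent copy changes the probability by at most $t$. The new Gram matrix is still within $\delta$ of the ideal one, so we can replace every $W_l$ in turn. The resulting probability is $h(\hat\rho)$, where $\hat\rho\ge0$ is the actual $(Z,Z')$ entry. As $|h(\hat\rho)-h(\rho)|\le2\delta/(1-\rho)$, this proves \eqref{eq:claim}.

The same argument for a single sample gives $|G_k(x)-\E K(N)|\le Ck^{-1/2}$. Averaging \eqref{eq:claim} over the index sets, for both pairs, completes the proof.
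\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
We may assume $\Delta<1$ and $\eta<1$. Let $(\mathbf Z,\mathbf Z')$ be the sums belonging to either pair. Given the index sets, this is a sum of independent centred vectors whose third absolute moments add up to at most $C(bn)^{-1/2}$.

Each block of its conditional covariance is $\cov\varphi(X_1)$ times the normalised size of an intersection of two parts. For parts with nominal fractions $p,p'\in\{q,1-q\}$, this multiplier is within $C(bn)^{-1/2}$ in $L^1$ of
\[ \begin{cases}p&\text{for a part and itself},\\0&\text{for a part and its complement},\\pp'&\text{for different splits of one sample},\\\rho pp'&\text{for parts of different samples}.\end{cases} \]
This follows from the means and variances of hypergeometric and binomial counts. These values are the same for both pairs. Let $(\mathbf N,\mathbf N')$ be centred Gaussian with the corresponding covariance.

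Consider a test function whose second and third derivatives are bounded by $A$. Lindeberg's replacement argument, followed by interpolation between Gaussian covariances, bounds the difference of its expectations by $CA(bn)^{-1/2}$. Smoothing a $1$-Lipschitz function at scale $t\le1$ costs $Ct$ and gives $A\le Ct^{-2}$. With $t=(bn)^{-1/6}$, the Wasserstein distance between $(\mathbf Z,\mathbf Z')$ and $(\mathbf N,\mathbf N')$ is at most $C(bn)^{-1/6}$.

By Markov's inequality, either pair can thus be coupled with $(\Psi(\mathbf N),\Psi(\mathbf N'))$ so that they differ by more than $\sqrt\Delta$ with probability at most $C\sqrt\Delta$. Letting $k\to\infty$ in the definition of $\Delta$ gives a coupling of the same quality between $\Psi(\mathbf N)$ and $G$. Hence
\[ \pr\{|\Psi(\mathbf N)-x|\le\sqrt\Delta\}\le4\omega(\sqrt\Delta)+C\sqrt\Delta\qquad\text{for all }x. \]
The joint and marginal distribution functions of the two pairs therefore differ by at most $C\{\sqrt\Delta+\omega(\sqrt\Delta)\}$. Both parts of Assumption~\ref{ass} follow.
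\end{proof}

\begin{proof}[Details for Example~\ref{ex:KR}]
Take $\varphi(x)=x$, and let $y,y'$ be the two sums from one split. Put $T^0=y^\top y'/(q\,y^\top\Sigma y)^{1/2}$, with $T^0=0$ at $y=0$. When $\|\hat\Sigma_2-\Sigma\|$ is below half the smallest eigenvalue of $\Sigma$,
\[ |T-T^0|\le C|y'|\,(\|\hat\Sigma_2-\Sigma\|+1/k). \]
Thus $\E\min(1,|T-T^0|)\le Ck^{-1/2}$. For $\delta\in(0,1)$, the function $T^0$ is $C\delta^{-2}$-Lipschitz on $\{|y|\ge\delta,\ |y'|\le1/\delta\}$. By the Berry--Esseen and Markov inequalities, the complement has probability at most $C(\delta+k^{-1/2})$. Extend $T^0$ from this set with the same Lipschitz constant, and average over splits to obtain $\Psi$. The choice $\delta=(bn)^{-1/18}$ gives $\Delta\le C(bn)^{-1/18}$.

It remains to study $G$. In whitened coordinates, it is the law of
\[ \frac1{L\sqrt q}\sum_{l=1}^Lu(Y_l)^\top\big(Z-\sqrt{1-q}\,Y_l\big),\qquad u(y)=\frac{\Sigma y}{|\Sigma y|}, \]
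where $Z\sim\N(0,I)$ and, given $Z$, the $Y_l$ are iid $\N(\sqrt{1-q}\,Z,qI)$. Fix $Z$, $Y_2,\dots,Y_L$ and the direction of $Y_1$. The sum is then affine in $|Y_1|$, with slope bounded away from zero. In polar coordinates, the density of $Y_1$ given $Z$, including the Jacobian, is at most $C(1+|Z|)^{d-1}$. Integrating shows that $G$ is Lipschitz. Proposition~\ref{prop:smooth} now makes $\eta$ a negative power of $bn$.

Finally, given $Y_1,\dots,Y_L$, the sum is normal. It is nondegenerate on the event $\sum_lu(Y_l)\ne0$, which has positive probability. Hence the density of $G$ is bounded below on compact intervals, as Theorem~\ref{thm:test} requires.
\end{proof}

\end{document}
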